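# Minimax-Optimal Few-Round Exploration for Shared Bandit Representations of Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning algorithms for linear bandits often learn a shared representation from source tasks that explore at random. We determine what these tasks gain by choosing their actions when each has very few rounds. We consider $T$ tasks in dimension $d\ge 2r$ whose bounded, well-conditioned parameters share a rank-$r$ representation. The tasks play $N_1\le r-2$ rounds in parallel, with $K$ fresh Gaussian arms per round and noise level $\sigma\le1$. For $T\gtrsim d$, and either $\log K\le d$ or $\sigma=0$, the minimax subspace error is

$$\epsilon\Big(\sigma+\prod_{j=r-N_1+1}^{r-1}\big(K^{-1/j}+\epsilon\big)\Big),\qquad \epsilon=\sqrt{d/T},$$

up to constants that depend on the rank and the condition number. Random exploration has error of order at least $\epsilon$, even without noise. With enough arms and no noise the optimal error is $\epsilon^{N_1}$. A polynomial-time policy attains the rate by playing arms that are nearly redundant in the learned features. The lower bound controls the posterior Fisher information through a matrix Hardy inequality.

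## 1 Introduction

A representation learned from related tasks can make a new decision problem much easier. It is most useful when tasks are plentiful but short, as when a recommender meets many users only a few times each.

Lin and Moothedath [1] study this form of transfer for linear bandits. In their upstream phase, $T$ source tasks play random actions for $N_1$ rounds, and a spectral method estimates the shared subspace. In their downstream phase, a target task uses the estimate for $N_2$ rounds. Their target regret bound $\widetilde O(\sqrt{rdN_2})$ uses a subspace error $\delta_0\asymp N_2^{-1/2}$. To reach this accuracy they require

$$N_1\gtrsim\max(\log d,\log T,r),\qquad N_1T\gtrsim dr^2N_2,$$

together with a noise-to-signal condition that implies $\sigma\lesssim\delta_0$.

When the noise is this small and $N_1$ is well above $r$, iterative estimators already give a much better dependence on $\delta_0$ [5, 6]. When $N_1<r$, a task cannot determine its own parameter even if the subspace is known, and the undetermined part acts as noise. A bandit learner, however, can choose its actions. *This paper determines how much of that noise the choice of actions can remove.*

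Throughout, the parameters are bounded and well conditioned, $N_1\le r-2$, $d\ge2r$, and each round offers $K$ Gaussian arms. Constants may depend on the rank and the condition number. We make three contributions.

1. We give a polynomial-time policy that attains the rate in the abstract (Theorem 4.1). Apart from the noise term, each round after the first multiplies the error by $K^{-1/j}+\epsilon$, where $j$ decreases by one per round. For moderate $K$, the exponent of $K$ is therefore a harmonic sum.

2. We prove a lower bound for every policy, including those that pool all data after every round (Theorem 5.1). It matches the upper bound when $\log K\le d$ or $\sigma=0$.

3. We determine the number of tasks needed for the accuracy $N_2^{-1/2}$ used in [1], when $\sigma\le N_2^{-1/2}$ (Corollary 5.2). Random exploration needs order $dN_2$ tasks. With enough arms, order $dN_2^{1/N_1}$ tasks are necessary and sufficient. That many also give target regret $O(\sqrt{N_2}\log N_2)$ (Corollary 5.3).

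## 2 Related Work

The closest results concern passively collected data. Tripuraneni, Jin and Jordan [2] analyze a moment estimator of the shared subspace. Niu et al. [3] find the minimax rate for well-conditioned tasks at constant noise, and Cai, Chakraborty and Kpotufe [4] sharpen the dependence on task geometry. At fixed $r$ and $N_1$, the optimal passive rate is $\sqrt{d/T}$. The guarantees of [5, 6] improve as the noise vanishes, but need more than $r$ samples per task. Even and Massoulié [7] also consider one sample per task.

Multi-task bandits with Gaussian arms appear in [8]. Chosen actions are used to learn representations in [9, 10], where tasks have long horizons. Active multi-task learning [11] chooses which tasks to sample. We know of no earlier minimax result for chosen actions with fewer rounds than the rank.

Several of our tools have precedents. Our first round uses the estimator of [2] with truncation as in [1]. Sharpening measurements over successive rounds is familiar from adaptive sparse recovery [12], and repeated rescaling by a current estimate is used in [13]. Recursions for Bayesian Fisher information are classical [14]. The divergence computation in our Hardy inequality is the one behind matrix shrinkage estimators [15]. Our target algorithm is the anisotropically regularized OFUL of Jun et al. [16].

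## 3 Problem Formulation

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $d\times r$ matrices with orthonormal columns, $\mathrm{SD}(B,B')=\|BB^\top-B'B'^\top\|$. The symbols $c,C$ denote positive constants that depend only on $r$ and on $\kappa$ below.

**Source tasks:** Task $t\in[T]$ has parameter $\theta_t^\star=B^\star w_t^\star$, where $B^\star\in\mathbb R^{d\times r}$ has orthonormal columns. In round $n\in[N_1]$, each task is offered $K$ arms, plays one arm $x_{n,t}$, and receives

$$y_{n,t}=x_{n,t}^\top\theta_t^\star+\eta_{n,t}.$$

As in [1], the tasks play in parallel. A policy may be randomized. It may use all arms offered so far and all rewards from earlier rounds, across all tasks. After round $N_1$ it outputs $\widehat B$. It knows $r$, $\kappa$ and $\sigma$.

**Assumption 3.1 (Arms and noise).** The offered arms are independent $\mathcal N(0,I_d)$ vectors. The noise variables are independent $\mathcal N(0,\sigma^2)$, with $0\le\sigma\le1$.

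**Assumption 3.2 (Task parameters).** We have $1/2\le\|w_t^\star\|\le1$ for all $t$. The matrix $[w_1^\star\cdots w_T^\star]$ has rank $r$ and condition number at most $\kappa$, where $\kappa\ge3$ is fixed.

Random exploration under Assumption 3.1 produces the Gaussian design of [1], and is equivalent to $K=1$.

**Few-round regime:** We always assume $1\le N_1\le r-2$ and $d\ge2r$. Define

$$\epsilon=\sqrt{d/T},\qquad j_n=r-n+1,\qquad \Pi=\prod_{n=2}^{N_1}\big(K^{-1/j_n}+\epsilon\big),$$

with $\Pi=1$ if $N_1=1$.

**Target task:** The target parameter lies in the span of $B^\star$ and has norm at most one. Target actions lie in the unit ball, the noise is 1-sub-Gaussian, and the horizon is $N_2$.

## 4 Adaptive Exploration for Representation Learning

### 4.1 Proposed Exploration Algorithm

Suppose $B$ is the current estimate and the vectors $B^\top x_1,\dots,B^\top x_n$ of one task are nearly linearly dependent. Then some combination $\bar x$ of its actions is nearly orthogonal to $B$. The same combination of rewards is barely affected by the unknown coefficients within $B$, but it still measures the error of $B$. Algorithm 1 creates such dependencies deliberately. We omit the task index when discussing one task.

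**Algorithm 1: Exploration by nearly dependent arms**

*Parameters:* Let $\epsilon_\star=C_\star\epsilon$ for a large constant $C_\star$. Put $H_1=1$ and

$$H_n=\max\{\sigma,\ K^{-1/j_n}H_{n-1},\ \epsilon_\star H_{n-1}\},\qquad a_n=H_n/H_{n-1}.$$

Draw disjoint random groups of tasks $G_1,\dots,G_{N_1}$, each of size $M=\lfloor T/N_1\rfloor$. Unless instructed otherwise, a task plays its first offered arm.

*Round 1:* Let $\widehat B_1$ hold the top $r$ eigenvectors of $\sum_{t\in G_1}y_{1,t}^2\,\mathbb 1\{|y_{1,t}|\le6\}\,x_{1,t}x_{1,t}^\top$.

*Round $n=2,\dots,N_1$:* Put $B=\widehat B_{n-1}$ and $H=H_n$.

1. **Select.** Each task in $G_n\cup\dots\cup G_{N_1}$ plays the first offered arm $x$, if there is one, with
$$\operatorname{dist}\big(B^\top x,\ \operatorname{span}\{B^\top x_1,\dots,B^\top x_{n-1}\}\big)\le8r\,a_n.\tag{1}$$

2. **Combine.** For each task in $G_n$, let $\widehat\alpha$ be the least-squares coefficients of $B^\top x_1$ on $B^\top x_2,\dots,B^\top x_n$. Draw $\alpha=(\alpha_2,\dots,\alpha_n)$ uniformly from the ball of radius $4\sqrt rH$ around $\widehat\alpha$. With $\nu=\sqrt{1+\|\alpha\|^2}$, set
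$$\bar x=\frac{x_1-\sum_i\alpha_ix_i}{\nu},\qquad \tilde y=\frac{y_1-\sum_i\alpha_iy_i}{\nu H},\qquad g=\frac{BB^\top\bar x}{H}+(I-BB^\top)\bar x.$$

3. **Regress.** Let $U$ be the sum of the spans of $\widehat B_1,\dots,\widehat B_{n-1}$. Write $g=u+g^\perp$ with $u\in U$ and $g^\perp\perp U$, and keep the tasks with $\|u\|\le1$. On these tasks, fit $\tilde y^2$ by least squares as a constant plus $u^\top\widehat\Theta_Uu$, with $\widehat\Theta_U$ symmetric on $U$. Also set
$$\widehat\Theta_\perp=\tfrac12\Big(\sum\tilde y^2g^\perp u^\top\Big)\Big(\sum uu^\top\Big)^\dagger.$$

4. **Update.** With $E=(\widehat\Theta_U+\widehat\Theta_\perp)B$, let $\widehat B_n$ be an orthonormal basis for the columns of
$$B+H(I-BB^\top)E(B^\top E)^\dagger.$$

*Output:* $\widehat B=\widehat B_{N_1}$.

### 4.2 Main Results and Guarantees of Algorithm 1

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, if $T\ge Cd$, then with probability at least $0.99$,*

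$$\mathrm{SD}(\widehat B,B^\star)\le C\epsilon(\sigma+\Pi).$$

*The running time is polynomial in $d$, $T$ and $K$.*

**Remark 4.2.** For $r=5$, $N_1=3$ and $\sigma=0$, the rate has three regimes.

| Number of arms | Error |
|---|---|
| $K\le\epsilon^{-3}$ | $\epsilon K^{-7/12}$ |
| $\epsilon^{-3}\le K\le\epsilon^{-4}$ | $\epsilon^2K^{-1/4}$ |
| $K\ge\epsilon^{-4}$ | $\epsilon^3$ |

### 4.3 Proof Sketch (Details in Appendix B)

The span in (1) has codimension $j_n$, so the best of $K$ arms comes within about $K^{-1/j_n}$ of it. The gains of successive rounds multiply, because each new arm cancels most of what remains of $B^\top x_1$. That remainder is known only to relative accuracy $\epsilon$, which limits the gain in one round.

A change of variables shows that $(g,\tilde y)$ behaves like one observation with a nondegenerate design. In this observation the current subspace error is magnified by $1/H_n$. Estimating the magnified error to accuracy $\epsilon$ leaves an actual error of $\epsilon H_n$.

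## 5 Limits of Exploration and Transfer

### 5.1 Main Results

**Theorem 5.1.** *Let Assumption 3.1 hold and $T\ge d$. For every policy there is an instance satisfying Assumption 3.2 on which, with probability at least $1/2$,*

$$\mathrm{SD}(\widehat B,B^\star)\ge c\,\epsilon\Big(\frac{\sigma}{\sqrt{1+(\log K)/d}}+\Pi\Big).$$

Taking $K=1$ shows that every estimator based on random exploration has error at least $c\epsilon$, even at $\sigma=0$. Since $\Pi\ge\epsilon^{N_1-1}$, no number of arms gives error below $c\epsilon^{N_1}$.

**Corollary 5.2.** *Under Assumptions 3.1 and 3.2, let $0<\delta\le1$ and $\sigma\le\delta$. Define*

$$s_n=\sum_{j=r-n+1}^{r-1}\frac1j,\qquad T(\delta)=d\max_{1\le n\le N_1}\big(\delta K^{s_n}\big)^{-2/(N_1-n+1)}.$$

*If $T\ge C\,T(\delta)$, Algorithm 1 has error at most $\delta$ with probability at least $0.99$. If $d\le T\le c\,T(\delta)$, every policy has error above $\delta$ with probability at least $1/2$ on some instance. In particular, $T(\delta)=d\delta^{-2}$ for $K=1$, and $T(\delta)=d\delta^{-2/N_1}$ for $K\ge\delta^{-(r-1)/N_1}$.*

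**Corollary 5.3.** *Under the conditions of Theorem 4.1, there is a target algorithm using $\widehat B$ whose regret, with probability at least $0.98$, is at most*

$$C\sqrt{N_2}\log(2N_2)+CN_2\,\epsilon(\sigma+\Pi).$$

*If $\sigma\le N_2^{-1/2}$, $K\ge N_2^{(r-1)/(2N_1)}$ and $T\ge CdN_2^{1/N_1}$, this bound is $O(\sqrt{N_2}\log(2N_2))$.*

### 5.2 Proof Sketch (Details in Appendices C and D)

We put a smooth prior on the subspace and the task parameters. One task then carries much information about the subspace only when its true feature matrix is nearly singular. Two obstacles prevent a policy from arranging this.

First, the policy has only $K$ arms. This limits the growth of our information bound in round $n$ to a factor of order $K^{2/j_n}$.

Second, the policy does not know the true features. A Hardy inequality shows that a posterior can concentrate near singular feature matrices only if its Fisher information is already large. Consequently, the geometric mean of the information eigenvalues grows by at most $CT/d$ per round.

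We use the first bound in early rounds and the second in later rounds. Both need $j_n\ge3$, which is the reason for the restriction $N_1\le r-2$.

## 6 Conclusion

At fixed rank, we found the optimal accuracy of a shared representation learned from at most $r-2$ rounds per task. At low noise, choosing actions changes the power of $T$ in the error, and the number of arms determines how much of this gain is available. We did not optimize the dependence on $r$ or treat $N_1\ge r-1$. Our lower bound concerns the subspace error, and we do not claim that Corollary 5.3 gives the optimal target regret.

## A Preliminaries

We use two elementary facts about subspaces.

- If $\mathrm{SD}(B,B^\star)\le1/2$, then $B^\star$ has the same span as $B+\Delta$, where $\Delta=(I-BB^\top)B^\star(B^\top B^\star)^{-1}$ and $\|\Delta\|\le2\,\mathrm{SD}(B,B^\star)$.
- If $B^\top\Delta=B^\top\Delta'=0$, the spans of $B+\Delta$ and $B+\Delta'$ are at distance at most $\|\Delta-\Delta'\|$.

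Put $D=d-r$, so $D\ge r\ge3$ and $D\ge d/2$.

**Definition A.1.** A density $p$ on $\mathbb R^{D\times r}$ is *regular* if it has compact support and $\sqrt p$ belongs to the Sobolev space $H^1$. Its score is $S=\nabla\log p\in\mathbb R^{D\times r}$. Define

$$J=\mathbb E[SS^\top]\in\mathbb R^{D\times D},\qquad \Lambda=(\det J)^{1/D}.$$

The matrix $J$ is positive definite, since a density cannot be invariant along a direction.

**Lemma A.2 (Matrix Hardy inequality).** *Let $\Delta$ have a regular density. Fix $A\in\mathbb R^{n\times r}$ and $Z\in\mathbb R^{n\times D}$ of rank $n\le r-2$, and put $\Phi=A+Z\Delta$. Then*

$$\mathbb E\operatorname{tr}\big(J^{-1}Z^\top(\Phi\Phi^\top)^{-1}Z\big)\le\frac{n}{(r-n-1)^2}.$$

*Proof.* Multiplying $A$ and $Z$ on the left by the same invertible matrix does not change the left side. We may therefore assume $ZJ^{-1}Z^\top=I$. The left side is then $\mathbb E\operatorname{tr}(\Phi\Phi^\top)^{-1}$.

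For $\lambda>0$, let $F=(\Phi\Phi^\top+\lambda I)^{-1}$ and $V(\Delta)=J^{-1}Z^\top F\Phi$. This vector field and its derivatives are bounded. By our normalization, its divergence equals that of the map $\Phi\mapsto F\Phi$. Direct differentiation gives

$$\operatorname{div}V=r\operatorname{tr}F-\operatorname{tr}F\,\operatorname{tr}(\Phi^\top F\Phi)-\|F\Phi\|_F^2\ge(r-n-1)\operatorname{tr}F,$$

because $\operatorname{tr}(\Phi^\top F\Phi)\le n$ and $\|F\Phi\|_F^2\le\operatorname{tr}F$.

Also $\mathbb E\|ZJ^{-1}S\|_F^2=\operatorname{tr}(ZJ^{-1}Z^\top)=n$. Integration by parts and Cauchy–Schwarz give

$$(r-n-1)\,\mathbb E\operatorname{tr}F\le-\mathbb E\langle F\Phi,ZJ^{-1}S\rangle\le\sqrt{n\,\mathbb E\operatorname{tr}F}.$$

Let $\lambda\downarrow0$ and use monotone convergence. □

**Lemma A.3 (Small balls).** *If $\Delta$ has a regular density, then for every fixed $\Delta'$ and $\delta>0$,*

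$$\mathbb P(\|\Delta-\Delta'\|\le\delta)\le C\Lambda\delta^2/D.$$

*Proof.* Consider the first column of $\Delta$. Its score is a conditional expectation of the first column of $S$, so its Fisher matrix is at most $J$. After a volume-preserving linear map, its density $\bar p$ has Fisher matrix at most $\Lambda I$. Thus $\int\|\nabla\sqrt{\bar p}\|^2\le D\Lambda/4$.

For $D\ge3$, the Sobolev inequality [17] states that $\|f\|_{2D/(D-2)}^2\le(C/D)\|\nabla f\|_2^2$. Hence $\|\bar p\|_{D/(D-2)}\le C\Lambda$. The event places the transformed column in a set $\mathcal E$ with the volume of a ball of radius $\delta$. By Hölder's inequality, its probability is at most

$$C\Lambda\operatorname{vol}(\mathcal E)^{2/D}\le C\Lambda\delta^2/D.\qquad□$$

## B Proof of Theorem 4.1

Assumption 3.2 gives $T^{-1}\sum_tw_t^\star w_t^{\star\top}\succeq I/(4\kappa^2r)$. The corresponding average over a random group differs from this by at most $1/M$ in expected squared Frobenius norm. For $T\ge Cd$, Markov's inequality shows that, with probability at least $0.995$, every group average is at least $I/(8\kappa^2r)$. Condition on such groups.

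We may assume $\epsilon_\star\le1/2$. The parameters then satisfy

$$\sigma\le H_n\le H_{n-1},\qquad \epsilon_\star H_{n-1}\le H_n,\qquad K\ge a_n^{-j_n}.\tag{2}$$

Let $\beta=1/(200r)$. The constants in the next three lemmas do not depend on $C_\star$.

**Lemma B.1.** *With probability at least $1-\beta$, $\mathrm{SD}(\widehat B_1,B^\star)\le C\epsilon$.*

*Proof.* For a task with parameter $\theta$, put $s^2=\|\theta\|^2+\sigma^2\le2$. Gaussian conditioning gives

$$\mathbb E[xx^\top\mid y]=I+(y^2/s^2-1)\theta\theta^\top/s^2.$$

The expected summand is therefore a multiple of $I$ plus $b_\theta\theta\theta^\top$. Here, for a standard normal $\xi$,

$$b_\theta=\mathbb E\big[(\xi^4-\xi^2)\mathbb 1\{|\xi|\le6/s\}\big]\ge2-\mathbb E\xi^6/16\ge1.$$

So the expected average has top eigenspace $B^\star$ and eigengap at least $c$.

For every unit vector $e$, the variable $y^2\mathbb 1\{|y|\le6\}(e^\top x)^2$ has bounded sub-exponential norm. Bernstein's inequality and a $1/4$-net of the sphere bound the deviation of the average by $C\sqrt{d/M}$ in operator norm. The Davis–Kahan theorem finishes the proof. □

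Now fix $n\ge2$ and condition on estimates satisfying

$$\mathrm{SD}(\widehat B_k,B^\star)\le\epsilon_\star H_k\qquad(k<n).\tag{3}$$

These estimates depend only on $G_1,\dots,G_{n-1}$. The actions of the tasks in $G_n$ through round $n$ are therefore independent and identically distributed across tasks, and do not depend on their own rewards.

**Lemma B.2.** *For a task in $G_n$, the vector $g^\perp$ is standard Gaussian on $U^\perp$ and independent of $u$. The law of $u$ dominates $c$ times Lebesgue measure on the unit ball of $U$.*

*Proof.* Selection and the choice of $\alpha$ use only the components of the arms in $U$. The coefficient vector $(1,-\alpha)/\nu$ has norm one. This proves the first claim.

For the second claim, replace all arms by their components in $U$, and note that $r\le\dim U\le r^2$. In round $i$, an offered arm passes (1) with probability $\pi\le(8ra_i)^{j_i}$. On the set of passing arms, the law of the played arm dominates the Gaussian density times

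$$\frac{1-(1-\pi)^K}{\pi}\ge\tfrac12\min\{K,1/\pi\}\ge c\,a_i^{-j_i}.\tag{4}$$

Change variables from $(x_1,x_2,\dots,x_n,\alpha)$ to $(\bar x,x_2,\dots,x_n,\alpha)$ through

$$x_1=\nu\bar x+\sum_{l=2}^n\alpha_lx_l.\tag{5}$$

The Jacobian is $\nu^{\dim U}\ge1$. Fix $\bar x$ with $\|u\|\le1$, so that $\|\bar x\|\le1$ and $\|B^\top\bar x\|\le H_n$. We integrate over the region

$$\|x_l\|\le1,\qquad \alpha_l\in[H_{l-1}/2,H_{l-1}]\quad(2\le l\le n),\qquad \sigma_{\min}[B^\top x_2\cdots B^\top x_n]\ge\tfrac14.$$

This region has volume at least $c\prod_{l=2}^nH_{l-1}$. On it, $\nu\le\sqrt r$ and $\|x_1\|\le2r$, so all Gaussian densities are at least $c$.

We check that every $x_i$, $2\le i\le n$, passes its test. Put $B'=\widehat B_{i-1}$. By (2) and (3),

$$\|B'^\top\bar x\|\le H_n+\epsilon_\star H_{i-1}+\epsilon_\star H_{n-1}\le3H_i.$$

Solving (5) for $x_i$ shows that the distance in (1) is at most

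$$\frac{\nu\|B'^\top\bar x\|+\sum_{l>i}\alpha_l}{\alpha_i}\le\frac{(3\sqrt r+r)H_i}{H_{i-1}/2}\le8ra_i.$$

Next, $\widehat\alpha-\alpha$ is the least-squares coefficient vector of $\nu B^\top\bar x$, so its norm is at most $4\sqrt rH_n$. The conditional density of $\alpha$ is thus at least $cH_n^{-(n-1)}$.

Together with (4), this bounds the density of $\bar x$ from below by

$$c\,H_n^{-(n-1)}\prod_{i=2}^nH_{i-1}\,a_i^{-(r-i+1)}.$$

Since $H_l=a_2\cdots a_l$, the exponent of $a_i$ is $-(n-1)+(n-i)-(r-i+1)=-r$. The bound is therefore $cH_n^{-r}$. Passing from $\bar x$ to $u$ multiplies densities by $H_n^r$. □

**Lemma B.3.** *Given (3), with probability at least $1-\beta$, $\mathrm{SD}(\widehat B_n,B^\star)\le C\epsilon H_n$.*

*Proof.* Write $H=H_n$ and let $\Delta$ be as in Appendix A, so $\|\Delta\|\le2H$. Put

$$\tilde\theta_t=(B+\Delta/H)B^\top\theta_t^\star,\qquad \widetilde\Theta=\frac1M\sum_{t\in G_n}\tilde\theta_t\tilde\theta_t^\top.$$

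Then $\|\tilde\theta_t\|\le3$. Moreover, $\tilde y_t$ equals $g_t^\top\tilde\theta_t$ plus independent Gaussian noise of variance $\sigma^2/H^2\le1$.

Let $\chi=\mathbb 1\{\|u\|\le1\}$, and let $f(u)$ list the monomials of degrees zero and two in the coordinates of $u$. By Lemma B.2, both $\mathbb E[\chi ff^\top]$ and $\mathbb E[\chi uu^\top]$ are at least $cI$ on their respective spaces. By Chebyshev's inequality, their empirical versions are within $C/\sqrt M$ of them, except with probability $\beta/3$.

We have $\mathbb E[\tilde y_t^2\mid u_t]=f(u_t)^\top b_t$ for a bounded vector $b_t$. Its quadratic part is the $U\times U$ block of $\tilde\theta_t\tilde\theta_t^\top$. Let $\bar b$ be the group average of the $b_t$. Since the $u_t$ are identically distributed,

$$\frac1M\sum_t\chi_tf(u_t)\big(\tilde y_t^2-f(u_t)^\top\bar b\big)$$

has mean zero and expected squared norm at most $C/M$. Except with probability $\beta/3$, it follows that $\widehat\Theta_U$ estimates the $U\times U$ block of $\widetilde\Theta$ within $C/\sqrt M$.

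Similarly, $M^{-1}\sum_t\chi_t\tilde y_t^2g_t^\perp u_t^\top$ has mean $2\widetilde\Theta_{U^\perp,U}\,\mathbb E[\chi uu^\top]$, and its expected squared Frobenius deviation is at most $Cd/M$. Altogether, with probability at least $1-\beta$,

$$\|E-\widetilde\Theta B\|\le C\epsilon.$$

Finally, $\widetilde\Theta B=(B+\Delta/H)\Gamma$, where

$$\Gamma=\frac1M\sum_{t\in G_n}B^\top\theta_t^\star\theta_t^{\star\top}B\succeq cI.$$

For $T\ge Cd$, the matrix $(I-BB^\top)E(B^\top E)^{-1}$ is therefore within $C\epsilon$ of $\Delta/H$. The second subspace fact in Appendix A completes the proof. □

**Proof of Theorem 4.1:** Choose $C_\star$ larger than the constants in Lemmas B.1 and B.3. By induction, with probability at least $0.99$,

$$\mathrm{SD}(\widehat B,B^\star)\le\epsilon_\star H_{N_1}=\epsilon_\star\max\Big\{\sigma,\ \prod_{n=2}^{N_1}\max(K^{-1/j_n},\epsilon_\star)\Big\}\le C\epsilon(\sigma+\Pi).$$

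Each step of the algorithm uses only linear algebra and sampling from a ball. □

## C Proof of Theorem 5.1

We first prove the bound $c\epsilon\Pi$ for $\sigma=0$. It then holds for every $\sigma$, because a policy can add noise to its own observations.

**The prior.** Let $q(x)=\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$, and $\sqrt q$, extended by zero, is Lipschitz. Let $\Delta\in\mathbb R^{D\times r}$ have independent entries drawn from $q$ and divided by $8\sqrt{Dr}$. Then $\|\Delta\|_F\le1/8$, and the prior has Fisher matrix $J_0=64\pi^2r^2D\,I$.

Independently, let the $v_t\in\mathbb R^r$ be i.i.d. with density proportional to $(1-\|v\|^2)_+^4$. Set

$$\theta_t^\star=\begin{bmatrix}I\\ \Delta\end{bmatrix}w_t,\qquad w_t=w_t^0+bv_t,\qquad b=\frac1{8\sqrt r},$$

where $w_t^0$ cycles through $\frac34e_1,\dots,\frac34e_r$.

We have $\|w_t\|\in[5/8,7/8]$. Since $T\ge2r$, the singular values of $[w_1\cdots w_T]$ lie in $\sqrt{T/r}\,[0.48,1.05]$. The map $[I;\Delta]$ multiplies norms by a factor in $[1,1.01]$. Every draw therefore satisfies Assumption 3.2.

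**The likelihood.** For one task, write its first $n$ actions as the rows of $[A_n,Z_n]$, where $A_n$ has $r$ columns. Define

$$\Phi_n=A_n+Z_n\Delta,\qquad \Psi_n=Z_n^\top(\Phi_n\Phi_n^\top)^{-1}Z_n.$$

Almost surely, $Z_n$ and $\Phi_n$ have rank $n$ for all $K^n$ possible choices of arms. Since

$$e^\top\Psi_ne=\min\{\|x\|^2:\Phi_nx=Z_ne\},$$

we have $\Psi_{n-1}\preceq\Psi_n$.

Factor $\Phi_n=L_nQ_n$, with $L_n$ lower triangular with positive diagonal and $Q_n$ having orthonormal rows. For the reward vector $Y_n=\Phi_nw$, put

$$\xi_n=L_n^{-1}(Y_n-\Phi_nw^0)/b,\qquad \rho_n=1-\|\xi_n\|^2,\qquad \rho_0=1.$$

At the true $\Delta$ we have $\xi_n=Q_nv$, so $\rho_n\ge1-\|v\|^2$. For fixed actions, rotation invariance gives $Y_n$ the density

$$f_n\propto(\rho_n)_+^{4+(r-n)/2}\big/\det L_n,$$

with a normalizing constant independent of $\Delta$. Put $f_0=1$.

Actions depend only on observed data and independent randomness. Hence, given $\Delta$, the past, and the actions of round $n$, the new rewards are independent across tasks with densities $f_n/f_{n-1}$. Under this conditioning, $\rho_n=\rho_{n-1}(1-\tau^2)$, where $\tau$ has density proportional to $(1-\tau^2)_+^{4+(r-n)/2}$.

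**Side information.** The information in a reward depends on $\rho_{n-1}$, which is unknown to the policy. To apply Lemma A.2 we need this weight to be known up to a constant. After each round we therefore also reveal, for each task,

$$\ell_n=\log\rho_n+\zeta_n,$$

where the $\zeta_n$ are independent with density $q$. This can only help the policy. Given $\Delta$ and the actions and rewards, it says nothing further about $v$, so the reward laws above are unchanged.

Put $\omega_n=e^{2-2\ell_n}$ and $\omega_0=1$. Then $\omega_n$ is observed, and

$$\rho_n^{-2}\le\omega_n\le e^4(1-\|v\|^2)^{-2},\qquad \mathbb E(1-\|v\|^2)^{-2}\le C.\tag{6}$$

Let $\mathcal G_n$ contain everything observed just before the rewards of round $n$, including that round's actions. The score of one task's new observations is

$$\mathsf s_n=\nabla_\Delta\log\big[(f_n/f_{n-1})\,q(\ell_n-\log\rho_n)\big].$$

**Lemma C.1.** *Given $\Delta$ and $\mathcal G_n$, the score $\mathsf s_n$ has mean zero, and*

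$$\mathbb E[\mathsf s_n\mathsf s_n^\top\mid\Delta,\mathcal G_n]\preceq C\omega_{n-1}\Psi_n.$$

*Proof.* Fix $e\in\mathbb R^D$ and $k\in[r]$. Differentiate in the direction $ee_k^\top$, with the observations held fixed, and drop the index $n$. Put $\gamma=(e^\top\Psi e)^{1/2}$. Then $\|L^{-1}\dot\Phi\|_F=\gamma$.

The matrix $R=L^{-1}\dot L$ is lower triangular. Differentiating $LL^\top=\Phi\Phi^\top$ gives

$$R+R^\top=L^{-1}\dot\Phi Q^\top+Q\dot\Phi^\top L^{-\top},$$

so $\|R\|_F\le2\gamma$. Consequently,

$$\dot\xi=-R\xi-L^{-1}\dot\Phi w^0/b$$

has norm at most $C\gamma$. The derivatives of $\log\det L_n$ and $\log\rho_n$ are thus bounded by $C\gamma$ and $C\gamma/\rho_n$, respectively.

The same bounds hold with index $n-1$, because $\Psi_{n-1}\preceq\Psi_n$ and $\rho_{n-1}\ge\rho_n$. Hence

$$|e^\top\mathsf s_ne_k|\le\frac{C\gamma\,\big(1+|q'(\zeta_n)/q(\zeta_n)|\big)}{\rho_{n-1}(1-\tau^2)}.$$

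Square, take expectations over $\tau$ and $\zeta_n$, and sum over $k$. With (6), this proves the matrix bound.

Locally in $\Delta$, the derivative of the conditional density is dominated by a multiple of $e^{3\ell_n}\mathbb 1\{\ell_n\le1\}$ on a bounded range of $y_n$. We may therefore differentiate under the integral, which gives mean zero. □

Let $p_n$ be the posterior density of $\Delta$ after round $n$. Define $J_n$ and $\Lambda_n$ from $p_n$ as in Definition A.1.

**Lemma C.2.** *Each $p_n$ is almost surely regular, and $\mathbb E[\Lambda_n/\Lambda_{n-1}]\le C\epsilon^{-2}$.*

*Proof.* The prior $p_0$ is regular. Suppose $p_{n-1}$ is regular. The posterior given $\mathcal G_n$ is still $p_{n-1}$.

The score of $p_n$ is that of $p_{n-1}$ plus $\sum_t\mathsf s_{n,t}$. Given $\Delta$ and $\mathcal G_n$, the new terms are independent and centered. Lemma C.1 therefore gives

$$\mathbb E[J_n\mid\mathcal G_n]\preceq J_{n-1}+C\sum_t\omega_{n-1,t}\,\mathbb E[\Psi_{n,t}\mid\mathcal G_n].\tag{7}$$

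The matrices $A_{n,t}$ and $Z_{n,t}$ are $\mathcal G_n$-measurable. Apply Lemma A.2 to $p_{n-1}$ for each task to obtain

$$\mathbb E[\operatorname{tr}(J_{n-1}^{-1}J_n)\mid\mathcal G_n]\le D+C\sum_t\omega_{n-1,t}.\tag{8}$$

In particular, $J_n$ is almost surely finite.

The function $\sqrt{p_n}$ is locally Lipschitz away from the set where some $\Phi_{n,t}$ loses rank. That set is algebraic of codimension $j_n\ge3$, so almost every line parallel to a coordinate axis misses it. Thus $\sqrt{p_n}$ is absolutely continuous on almost every such line and has a square-integrable gradient. It follows that $\sqrt{p_n}\in H^1$.

By the arithmetic–geometric mean inequality, $\Lambda_n/\Lambda_{n-1}\le\operatorname{tr}(J_{n-1}^{-1}J_n)/D$. Equations (6) and (8) bound its expectation by $1+CT/D\le C\epsilon^{-2}$. □

**Lemma C.3.** *For $1\le n\le N_1$, $\ \mathbb E\Lambda_n\le CT\prod_{i=2}^nK^{2/j_i}$.*

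*Proof.* For one task put $V_n=\operatorname{tr}\Psi_n=\|\Phi_n^\dagger Z_n\|_F^2$. Let $(a,z)$ be its action in round $n\ge2$, and let $\phi=a+\Delta^\top z$. Decompose $\phi=\phi^\parallel+\phi^\perp$ with respect to the row space of $\Phi_{n-1}$.

With $W=\Phi_{n-1}^\dagger Z_{n-1}$, the minimum-norm solution is updated by

$$\Phi_n^\dagger Z_n=W+\frac{\phi^\perp(z-W^\top\phi^\parallel)^\top}{\|\phi^\perp\|^2}.$$

The two terms are orthogonal. Hence

$$V_n\le V_{n-1}+2(V_{n-1}+D)\,\Xi^2,\qquad \Xi^2=\frac{\|z\|^2/D+\|\phi^\parallel\|^2}{\|\phi^\perp\|^2}.\tag{9}$$

Condition on $\Delta$, all the $v_t$, and the earlier rounds, and consider one offered arm. The numerator of $\Xi^2$ has moments of order at most $r$ bounded by $C$. It is determined by $z$ and $a^\parallel$. Given these, $\phi^\perp$ is a shifted standard Gaussian in dimension $j_n$. Therefore $\mathbb P(\Xi>x)\le Cx^{-j_n}$.

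Since $j_n\ge3$, the maximum over the $K$ offered arms satisfies

$$\mathbb E\max\Xi^2\le\int_0^\infty2x\min\{1,CKx^{-j_n}\}\,dx\le CK^{2/j_n}.$$

This bounds the contribution of whichever arm is played. Iterating (9) gives

$$\mathbb E[V_n\mid\Delta,(v_t)_t,\mathcal G_1]\le C(V_1+D)\prod_{i=2}^nK^{2/j_i}.$$

The first action is independent of $\Delta$ and the $v_t$. Hence $V_1$ is independent of the $v_t$, and Lemma A.2 applied to the prior gives $\mathbb EV_1\le CD$. By (6),

$$\mathbb E[\omega_{n-1}V_n]\le CD\prod_{i=2}^nK^{2/j_i}.$$

Take traces in (7) and sum over rounds and tasks. The claim follows from $\Lambda_n\le\operatorname{tr}J_n/D$, $\operatorname{tr}J_0\le CD^2$ and $T\ge d$. □

**Proof of Theorem 5.1:** The numbers $K^{-1/j_n}$ are nonincreasing in $n$. Let $n_0$ be the largest $n\in\{2,\dots,N_1\}$ with $K^{-1/j_n}\ge\epsilon$, or $n_0=1$ if there is none.

Apply Markov's inequality to Lemma C.3 at $n_0$, and to Lemma C.2 in each later round. With probability at least $0.9$,

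$$\Lambda_{N_1}\le CT\,\epsilon^{-2(N_1-n_0)}\prod_{n=2}^{n_0}K^{2/j_n}\le CT/\Pi^2.\tag{10}$$

Given $\widehat B$, choose $\widehat\Delta$ with $\|\widehat\Delta\|_F\le1/8$ so that the span of $[I;\widehat\Delta]$ is closest to $\widehat B$. The distance of $(w,\Delta w)$ from this span is at least

$$\|(\Delta-\widehat\Delta)w\|\big/\sqrt{1+\|\widehat\Delta\|^2}.$$

Together with the triangle inequality, this gives $\|\widehat\Delta-\Delta\|\le3\,\mathrm{SD}(\widehat B,B^\star)$.

Lemma A.3, applied to the final posterior, and (10) now yield

$$\mathbb P\big(\mathrm{SD}(\widehat B,B^\star)\le\delta\big)\le0.1+\frac{CT\delta^2}{D\Pi^2}.$$

For $\delta=c\epsilon\Pi$, the right side is at most $1/2$. This is an average over the prior, so some instance has the required failure probability.

For the noise term, let $\sigma>0$. Use the same prior, reveal all the $w_t$ at the start, and omit the $\ell_n$. The likelihood is now Gaussian, and the posterior is regular. A reward for action $(a,z)$ has score $\eta\,zw_t^\top/\sigma^2$.

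The maximum of $\|z\|^2$ over $K$ arms has expectation at most $C(D+\log K)$. Additivity of scores gives

$$\mathbb E\Lambda_{N_1}\le CD+\frac{CT(1+(\log K)/D)}{\sigma^2}\le\frac{CT(1+(\log K)/d)}{\sigma^2}.$$

Markov's inequality and Lemma A.3 give the lower bound $c\epsilon\sigma/\sqrt{1+(\log K)/d}$. The larger of our two bounds is at least half their sum. □

## D Proofs of Corollaries 5.2 and 5.3

**Proof of Corollary 5.2:** Since $K^{-1/j_n}$ is nonincreasing in $n$, the quantity $\epsilon\Pi$ is within a constant factor of

$$\max_{1\le n\le N_1}\epsilon^{N_1-n+1}K^{-s_n}.$$

This maximum is at most $\delta$ exactly when $T\ge T(\delta)$. Also $T(\delta)\ge d$ and $\epsilon\sigma\le\epsilon\delta$. Theorems 4.1 and 5.1 give the two assertions.

For $K=1$, the term $n=N_1$ is largest. If $K\ge\delta^{-(r-1)/N_1}$, the inequality $s_n\ge(n-1)/(r-1)$ shows that the term $n=1$ is largest. □

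**Proof of Corollary 5.3:** We follow [16]. Let $\delta$ be the error bound in Theorem 4.1. Put

$$P=\widehat B\widehat B^\top,\qquad h=r\log(1+N_2/r)\le N_2.$$

Run OFUL with regularization matrix $V_0=P+(N_2/h)(I-P)\succeq I$, and let $V=V_0+\sum_nx_nx_n^\top$ over the target rounds.

The analysis of [18] gives the following statement. If $\log(\det V/\det V_0)\le\gamma$ for every action sequence and $\|\theta\|_{V_0}\le b_0$, then with probability at least $0.99$ the regret is at most

$$2\big(\sqrt{\gamma+2\log100}+b_0\big)\sqrt{2N_2\gamma}.$$

We bound the determinant by the product of the determinants of its two diagonal blocks. The block on the span of $\widehat B$ contributes at most $r\log(1+N_2/r)=h$ to the logarithm. The other contributes at most $(h/N_2)\sum_n\|x_n\|^2\le h$. So we may take $\gamma=2h$.

On the event of Theorem 4.1, we may take $b_0=1+\delta\sqrt{N_2/h}$. The regret is then at most $C(h\sqrt{N_2}+\delta N_2)$. The final assertion follows from the calculation in Corollary 5.2 with accuracy $N_2^{-1/2}$. □
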